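# Pool, Refine, then Commit: The Round Complexity of Optimal Multi-Group Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of adaptivity are needed to estimate the means of $G$ distributions uniformly well from $T$ samples. For subgaussian rewards, our algorithm uses $2+\lceil\log_2(1+\log_G T)\rceil$ rounds, and on every variance profile its regret is within a constant factor of the local minimax regret of fully sequential policies. We prove that this number of rounds is necessary up to an additive constant. It is exactly the minimum when $T$ is a fixed power of $G$ and $G\to\infty$. The same results hold under a bounded $k$th moment for any $k>2$, with $2+2/(k-2)$ as the base of the outer logarithm. The regret bound strengthens the subgaussian and bounded-moment theorems of Pandey and Kumar [2026]: it removes their power of $\log T$, needs no instance-dependent burn-in, and is tight for every $G$. For every number of rounds $B\ge2$, we also determine the price of limited adaptivity up to logarithmic factors.

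## 1 INTRODUCTION

Surveys and clinical trials often have to report comparably precise estimates for several groups. Noisier groups need more samples, and the noise levels must be learned from those same samples. Such studies usually run in a few waves, because waiting for results is expensive.

We consider the standard model of this task. An agent divides $T$ pulls among $G$ arms with unknown variances $\sigma_i^2$ and pays $\max_i\sigma_i^2/n_i$, where $n_i$ counts the pulls of arm $i$. Regret is measured against an agent who knows the variances.

Antos et al. [2008] introduced the model and proved regret $\tilde O(T^{-3/2})$. Carpentier et al. [2011] and Aznag et al. [2023, 2025] analyzed optimistic policies that adapt after every pull. Wei et al. [2025] gave an elimination policy, and a two-phase policy that requires a known lower bound on the variances. Aznag et al. [2026] state a local minimax lower bound for general classes and unrestricted policies. It aggregates the arms differently from ours, and we neither use it nor claim to recover it.

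The closest work is Pandey and Kumar [2026]. Their explore-refine-then-commit policy covers subgaussian and moment-bounded rewards. Their main bounds hold for sufficiently large $T$, contain a power of $\log(GT)$, and are nearly matched for two arms; they leave general $G$ open. As written, their policy re-estimates after each pass over the arms, and they report $O(\log T)$ rounds for their implementation. For hypercontractive rewards they use three rounds.

Round complexity is well understood for reward maximization, where $\Theta(\log\log T)$ rounds give the minimax rate [Cesa-Bianchi et al., 2013, Perchet et al., 2016, Gao et al., 2019]. Zhao [2023] studies multi-stage Neyman allocation, whose objective is a sum of variances. We know of no earlier lower bound for the present problem that applies to a general number of rounds.

Our contributions are as follows.

1. We identify the local minimax regret $\Phi$ up to constants, for every $G$ and every variance profile. We attain it in $B^*=\log_q\log_GT+O(1)$ rounds, where $q$ depends only on the tail class (Theorems 1 and 3).
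2. We show that $B^*-O(1)$ rounds are necessary, even for randomized policies with data-dependent batch sizes (Corollary 1). At a given horizon, more arms require fewer rounds.
3. For all $G$, $T$ and $B\ge2$, we find the best ratio to $\Phi$ achievable in $B$ rounds, up to logarithmic factors (Theorems 2 and 4).

| | Pandey and Kumar [2026] | This paper |
|---|---|---|
| Confidence factor for arm $i$ | $\log(GT)$ | $\log(e\lVert\Sigma\rVert_2^2/\sigma_i^2)$ |
| Horizon in the main bounds | large, depending on the instance | all $T\ge48G\log(eG)$ |
| Regret lower bound | $G=2$, up to logarithms | all $G$, up to constants |
| Rounds | $O(\log T)$ reported | $\log_q\log_GT+O(1)$ |
| Lower bound on rounds | none | matching |

*Table 1: Guarantees for subgaussian and moment-bounded rewards.*

Section 2 defines the problem and the benchmark, and Section 3 gives the estimators. Sections 4 and 5 state the upper and lower bounds. Section 6 sketches the argument, and the appendix contains the full proofs.

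## 2 PROBLEM SETUP AND PRELIMINARIES

**Notation.** Let $x_+=\max\{x,0\}$ and $\ell(x)=1+\log\max\{x,1\}$. The constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, depend only on the tail index $k$ defined below. In particular, they do not depend on $G$, $T$, $B$ or the instance.

**Problem Setup.** There are $G\ge2$ arms, and we assume $T\ge48G\log(eG)$ throughout. Arm $i$ has i.i.d. rewards with variance $v_i=\sigma_i^2>0$. Put $N=T/G$ and $S=\|\Sigma\|_2^2=\sum_iv_i$. We regard each arm's rewards as drawn in advance and revealed in order.

In each round, a *$B$-round policy* chooses how many times to pull each arm, using a random seed and the rewards from earlier rounds. Rounds may be empty, and the final counts $n_i$ sum to $T$.

**Objective.** The clairvoyant allocation $n_i^*=Tv_i/S$ costs $S/T$, so
$$\mathrm{Reg}=\max_i\frac{v_i}{n_i}-\frac ST .$$

**Distributional Assumptions.** For $2<k<\infty$, the class $\mathcal C_k$ consists of the laws with $\mathbb E|X-\mathbb EX|^k\le1$. The class $\mathcal C_\infty$ consists of the laws with $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/2}$ for all $t$. The class is known to the agent, and other known moment bounds or variance proxies reduce to these by scaling. In all cases $v_i\le1$. Define
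$$\gamma=\frac k{k-2}\ \ (\gamma=1\text{ if }k=\infty),\qquad q=1+\gamma,\qquad p=\min\Big\{\frac12,\frac1\gamma\Big\},\qquad \alpha=\frac1{1-p}.$$
Then $1/2\le p\gamma\le1$, $pq\ge1$, $\alpha p=\alpha-1$ and $\gamma(\alpha-1)\ge1$.

The number of samples needed to detect a variance $v$ is of order
$$h(v)=v^{-\gamma}\quad(k<\infty),\qquad h(v)=\ell(1/v)/v\quad(k=\infty).$$
For $\tau\ge1$,
$$\tau^\gamma\le h(v/\tau)/h(v)\le\min\{\tau^\gamma\ell(\tau),\ \tau^{1/p}\}.\tag{1}$$
Let $s(v)=vh(v)^p$, extended continuously to $0$. By (1), $s$ is nondecreasing and $s(v)/v$ is nonincreasing. Hence $s(x)\le s(y)(1+x/y)$.

**The benchmark.** Put
$$L(n)=\ell(T/n),\qquad \epsilon(n)=(L(n)/n)^p,\qquad d(n)=h^{-1}(n/L(n)).$$
Thus $s(v)\epsilon(n)$ is a confidence width after $n$ pulls, and it equals $v$ at $v=d(n)$. For $r\ge1$ and $b>0$, let $f_r(b)$ be the unique solution $n$ of
$$n=r\,L(n)\,h(bn/N).\tag{2}$$
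Variances too small to detect are rounded up, by setting
$$a=\max\{S/G,\ d(N)\},\qquad R=a/N,\qquad \underline n=f_1(a),\qquad u_i=\max\{v_i,\ R\underline n\}.$$
Note that $a\le1$. Finally, define
$$w(n)=s(Rn)\epsilon(n),\qquad w_i=w(u_i/R),\qquad W=\sum_iw_i,\qquad \Phi=W/T .$$

Let $L_i=\log(e\|\Sigma\|_2^2/\sigma_i^2)$. Once $n_i^*\ge h(v_i)L_i$ for all $i$, no rounding occurs, and
$$\Phi=\begin{cases}\dfrac{\|\Sigma\|_2}{T^{3/2}}\displaystyle\sum_i\sqrt{L_i\log(e/\sigma_i^2)},&k=\infty,\\[2mm] \dfrac{\|\Sigma\|_2}{T^{3/2}}\displaystyle\sum_i\sqrt{L_i}\,\sigma_i^{-2/(k-2)},&4\le k<\infty,\\[2mm] \dfrac{\|\Sigma\|_2^{2p}}{T^{1+p}}\displaystyle\sum_iL_i^p\,\sigma_i^{-2p},&2<k<4.\end{cases}\tag{3}$$
These are the bounds in Theorems 6, 4 and 5 of Pandey and Kumar [2026], with $\log(GT)$ replaced by $L_i$.

The function $\psi(\tau)=(\max\{\tau,1\}\ell(\tau))^p$ measures the cost of having $\tau$ times too few samples. It is nondecreasing, submultiplicative, and at most $\max\{\tau,1\}$.

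**Lemma 1.**

- (a) For all $n,n'>0$, we have $\epsilon(n)\le\psi(n'/n)\epsilon(n')$ and $w(n)\le\psi(n'/n)w(n')$. In particular, $w$ is nonincreasing.
- (b) $f_r(b)$ is nondecreasing in $r$, and $f_r(b)\le f_r(b/\tau)\le\tau f_r(b)$ for $\tau\ge1$. Also $N/f_r(b)\le\max\{1,(N/(rh(b)))^{1/q}\}$.
- (c) $\underline n\le N$, with equality if $a=d(N)$. Moreover, $w(f_r(a))=r^{-p}Rf_r(a)$ and $GR\le Gw(N)\le4W$.
- (d) If $b\ge a$, then $W\le\sum_is(v_i)\epsilon(Nv_i/b)$, and each summand is nonincreasing in $v_i$.

*Proof.* By (1) and $pq\ge1$, the map $n\mapsto s(xn)\epsilon(n)$ is nonincreasing for each $x>0$. Together with $\ell(xy)\le\ell(x)\ell(y)$ and the monotonicity of $s$ and $\epsilon$, this gives (a) and (d).

The right side of (2) increases in $r$ and decreases in $n$ and $b$. It does not increase when $(n,b)$ is replaced by $(\tau n,b/\tau)$. For $n\le N$ it is at least $rh(b)(N/n)^\gamma$. This gives (b).

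The first two claims of (c) follow from the definitions. Since $a\le1$, we have $w(N)\ge aN^{-p}\ge R$. At least half of the arms have $u_i\le2RN$, and for these arms $w(N)\le2w_i$. ∎

## 3 VARIANCE ESTIMATORS

Split each arm's rewards into blocks of six, and each block into three pairs. A pair $(X,X')$ gives the unbiased variance estimate $(X-X')^2/2$. For $n\ge6$ and $j\in\{1,2,3\}$, let $\hat v_i^{(j)}(n)$ be the average of these estimates over the $j$th pairs of the first $\lfloor n/6\rfloor$ blocks. This produces three independent *streams*. The *pooled* estimate of $\bar v=S/G$ is $\hat a^{(j)}(n)=G^{-1}\sum_i\hat v_i^{(j)}(n)$.

**Lemma 2.** There is a constant $C_1\ge1$ such that the following hold in each stream.

- (a) $\mathbb E|\hat v_i(n)-v_i|^\alpha\lesssim(s(v_i)n^{-p})^\alpha$.
- (b) $\Pr\big(v_i-\hat v_i(n)>C_1s(v_i)(z/n)^p\big)\le e^{-z}$ for all $z>0$. In particular, $\Pr(\hat v_i(n)<v_i/2)\le e^{-cn/h(v_i)}$.
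- (c) For $x,\tau>0$,
$$\Pr\Big(\inf_{n\ge\max\{x,6\}}\hat a(n)<\bar v/2\Big)\le e^{-cGx/h(\bar v)},\qquad \Pr\Big(\sup_{n\ge6}\hat a(n)>\tau\bar v\Big)\le1/\tau .$$

We do not need a robust estimator. Averages of nonnegative variables have light lower tails (compare Maurer [2003]), and overestimates enter the regret only linearly.

## 4 ALGORITHM

The algorithm keeps the three phases of Pandey and Kumar [2026], a pattern that goes back to triple sampling [Hall, 1981]. The main change is that exploration grows at a rate set by the pooled variance. The confidence level $L(n)$ depends on the pull count, as in MOSS [Audibert and Bubeck, 2009].

> **Algorithm 1: PoolRefineThenCommit**
>
> **Input:** $G$, $T$, $k$, the number of rounds $B\ge2$, and a parameter $r\ge1$.
>
> Set $K=(2C_1)^{1/p}$, $m_0=0$ and $b_0=1$. Once $b_{j-1}$ is known, set
> $$m_j=\max\big\{m_{j-1},\ \lceil\min\{N/8,\ f_r(b_{j-1})\}\rceil\big\}.$$
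>
> **Explore (rounds $j=1,\dots,B-2$).** Bring every arm to $m_j$ pulls. Set $b_j=\max\{\hat a^{(1)}(m_j),\ h^{-1}(Gm_j)\}$.
>
> **Refine (round $B-1$).** Write $m=m_{B-2}$ and $m'=m_{B-1}$. If $B=2$, set $t_i=m'$. Otherwise set
> $$\hat v_i=\hat v_i^{(2)}(m),\qquad \hat S=\sum_i\hat v_i+Gh^{-1}(m),\qquad t_i=\max\Big\{m',\ \Big\lfloor\frac{T\hat v_i}{8r\hat S}\Big\rfloor\Big\}.$$
> Bring arm $i$ to $t_i$ pulls.
>
> **Commit (round $B$).** Set $\tilde v_i=\hat v_i^{(3)}(t_i)$, $\underline U=Kd(m')$ and
> $$U_i=\max\{\underline U,\ \tilde v_i+Ks(\tilde v_i)\epsilon(t_i)\}.$$
> Choose integers $n_i\ge t_i$ with sum $T$ that minimize $\max_iU_i/n_i$. Bring arm $i$ to $n_i$ pulls.

Lemma 1(b) gives $f_r(1)\ge\sqrt N$. Hence $6\le m_j\le N/4$ for $j\ge1$, and $\sum_it_i\le T/2$. The algorithm is therefore always feasible.

**Theorem 1.** Let $k\in(2,\infty]$ and
$$B^*=2+\big\lceil\log_q(1+\gamma\log_GT)\big\rceil .$$
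With $B=B^*$ and $r=1$, Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}]\lesssim\Phi$ on every instance in $\mathcal C_k^G$.

To treat fewer rounds, let $Q_j=(q^j-1)/\gamma$ and
$$y_j(r)=\big(T/(Gr)^{Q_j}\big)^{1/q^j},\qquad\text{so that}\quad y_0=T,\quad y_j=Gr\,y_{j+1}^q .$$
Call $r\ge1$ *admissible* for $B$ if
$$y_{B-2}(r)\le r^{1+q}\ \ (\text{required only if }B\ge3),\qquad y_{B-1}(r)\le\max\{r^{p\gamma},\ rG^{\gamma-1/p}\}.\tag{4}$$
The second condition implies $y_{B-1}(r)\le r$. Let $r_B$ be the smallest admissible $r$.

**Theorem 2.** If $r$ is admissible for $B\ge2$, then Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}]\lesssim r^p\ell(r)\,\Phi$ on every instance in $\mathcal C_k^G$.

Theorem 1 follows, because $Q_{B^*-2}\ge\log_GT$ makes $r=1$ admissible. If the horizon is allowed to depend on the instance, three rounds are enough.

**Proposition 1.** With $B=3$ and $r=1$, Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}]\lesssim\Phi$ on each fixed instance for all sufficiently large $T$.

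## 5 LOWER BOUNDS

We first show that $\Phi$ is the right benchmark.

**Theorem 3.** Fix any profile $v\in(0,1]^G$, with its values $u_i$ and $\Phi$. Let $\mathcal N$ be the set of instances in $\mathcal C_k^G$ whose $i$th variance lies in $[u_i/4,u_i]$ for every $i$. Every instance in $\mathcal N$ has benchmark $\asymp\Phi$. Every policy, including a fully sequential one that knows $v$, satisfies
$$\sup_{\mathcal N}\mathbb E[\mathrm{Reg}]\gtrsim\Phi .$$

For example, take two subgaussian arms with standard deviations of order $1$ and $\sigma$. By Theorems 1 and 3, the optimal regret for large $T$ is of order $\log(e/\sigma)\,T^{-3/2}$. The lower bound of Pandey and Kumar [2026] has the square root of this logarithm.

Now define the price of using $B$ rounds:
$$\rho_B=\inf_{B\text{-round policies}}\ \sup_{\mathcal C_k^G}\ \frac{\mathbb E[\mathrm{Reg}]}{\Phi}.$$

**Theorem 4.** If a $B$-round policy with $B\ge2$ has $\mathbb E[\mathrm{Reg}]\le\rho\Phi$ on all of $\mathcal C_k^G$ for some $\rho\ge1$, then $r_B^p\lesssim\rho\log^C(eG\rho)$. Together with Theorems 2 and 3, this gives
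$$\frac{r_B^p}{\log^C(eGr_B)}\ \lesssim\ \rho_B\ \lesssim\ r_B^p\log(er_B).$$

**Corollary 1.**

- (a) A policy with $\mathbb E[\mathrm{Reg}]\le\rho\Phi$ on all instances uses at least $B^*-C(k,\rho)$ rounds.
- (b) Let $T=\lfloor G^\tau\rfloor$ for a fixed $\tau>1$, and let $G\to\infty$. Then $\rho_B$ stays bounded if and only if $B\ge2+\lceil\log_q(1+\gamma\tau)\rceil$.
- (c) For fixed $G$ and $B\ge2$, we have $\rho_B=\tilde\Theta(T^{p/Q_B})$. The exponent is $1/(2^{B+1}-2)$ for subgaussian rewards and $1/(3^B-1)$ under a bounded fourth moment.

*Proof.* (a) The inequality $y_{B-1}(r_B)\le r_B$ gives $T\le(Gr_B)^{Q_B}$, and Theorem 4 gives $Gr_B\le G^{C(k,\rho)}$. Take logarithms twice.

(b) At or above the threshold, $r_B=1$. One round below it, we have $B\ge3$ and $Q_{B-2}<\tau$. The first condition in (4) reads $T\le G^{Q_{B-2}}r^{Q_B}$, so $r_B$ grows polynomially in $G$. Using still fewer rounds cannot help.

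(c) For fixed $G$ and $B$, condition (4) gives $r_B=\Theta(T^{1/Q_B})$. ∎

For subgaussian rewards, part (b) says that exactly four rounds are needed when $1<\tau\le3$, and exactly five when $3<\tau\le7$.

## 6 PROOF SKETCH

This section is informal. We take subgaussian rewards and $r=1$, and we ignore logarithms.

Suppose the average variance is $a$. An arm that deserves $n$ pulls has variance $an/N$, and detecting that variance takes $N/(an)$ pulls. The two counts agree at $n=\sqrt{N/a}$. Every arm can therefore be given $\sqrt{N/a}$ pulls safely, while substantially more may waste more than $\Phi$ allows.

The agent does not know $a$, so it must use an upper bound. After $m$ pulls per arm, the $Gm$ pooled rewards either reveal the order of $a$ or show that $a\lesssim1/(Gm)$. In the second case the next round can go up to $\sqrt{NGm}$ pulls per arm. Thus the deficit $y=N/m$ follows $y\mapsto\sqrt{y/G}$, which reaches $1$ after about $\log_2\log_GT$ steps.

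For the lower bound we use rewards that are usually zero. While a policy sees only zeros, it cannot safely go faster than this recursion. If a deficit remains two rounds before the end, the policy must refine without knowing which arms deserve the pulls. If a deficit remains before the last round, it can miss an arm of high variance. These two obstructions give the two conditions in (4).

## 7 CONCLUSION

For subgaussian and moment-bounded rewards, we have found the optimal regret up to a constant factor and the number of rounds it requires up to an additive constant. With fewer rounds, our bounds on the price $\rho_B$ still differ by a polylogarithmic factor. Closing that gap, and adapting to an unknown tail class, remain open.

## References

- A. Antos, V. Grover, and C. Szepesvári. Active learning in multi-armed bandits. *ALT*, 2008.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
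- A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. *NeurIPS*, 2023. Extended version: arXiv:2505.14882, 2025.
- A. Aznag, R. Cummings, and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. *COLT*, 2026. arXiv:2606.14690.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*, 2011.
- N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- P. Hall. Asymptotic theory of triple sampling for sequential estimation of a mean. *Annals of Statistics*, 1981.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.
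- S. Pandey and S. Kumar. Explore, refine, then commit: Nearly optimal multi-group mean estimation with active learning. *UAI*, PMLR 337:5197–5243, 2026.
- V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.
- Z. Wei, H. Zhong, and X. Li. Exploration-free algorithms for multi-group mean estimation. arXiv:2510.10374, 2025.
- J. Zhao. Adaptive Neyman allocation. arXiv:2309.08808, 2023.

# Supplementary Material

Appendix A proves Lemma 2. Appendix B proves Theorem 2 and Proposition 1. Appendix C proves Theorems 3 and 4.

## A VARIANCE ESTIMATION

*Proof of Lemma 2.* Let $Y=X-\mathbb EX$ have variance $v$. We first check that $\mathbb E|Y|^{2\alpha}\lesssim s(v)^\alpha$.

- For $k\le4$, we have $2\alpha=k$ and $s\equiv1$.
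- For $4<k<\infty$, Hölder's inequality gives $\mathbb EY^4\le v^{(k-4)/(k-2)}=s(v)^2$.
- For $k=\infty$, Lemma 7 of Pandey and Kumar [2026] states that a centered 1-subgaussian variable of variance $v$ has $\mathbb EY^4\le32v(1+\log v^{-1/2})$. This is at most $32s(v)^2$.

Hence $Z=(X-X')^2/2$ satisfies $\mathbb EZ^\alpha\lesssim s(v)^\alpha$. Part (a) follows from the inequality of von Bahr and Esseen [1965]: $\mathbb E|\sum_j\xi_j|^\alpha\le2\sum_j\mathbb E|\xi_j|^\alpha$ for independent centered $\xi_j$ and $1\le\alpha\le2$.

The function $s^\alpha$ is nondecreasing, and $s(v)^\alpha/v=(vh(v))^{\alpha-1}$ is nonincreasing. Therefore $G^{-1}\sum_is(v_i)^\alpha\le2s(\bar v)^\alpha$, and so $G^{-1}\sum_i\mathbb EZ_i^\alpha\le M^\alpha$ with $M=Cs(\bar v)$.

Put $J=G\lfloor n/6\rfloor\ge Gn/12$. Since $e^{-x}\le1-x+x^\alpha$ for $x\ge0$,
$$\mathbb E\exp\big(\theta J(\bar v-\hat a(n))\big)\le\exp(J\theta^\alpha M^\alpha)\qquad(\theta>0).$$
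The averages $\hat a(n)$ form a nonnegative reverse martingale. Doob's inequality with $\theta=(z/J)^{1/\alpha}/M$ gives
$$\Pr\Big(\sup_{n'\ge n}(\bar v-\hat a(n'))>2M(z/J)^p\Big)\le e^{-z}.$$
Taking $z=cGn/h(\bar v)$ proves the first part of (c), and the case of a single arm proves (b). The second part of (c) is Doob's inequality for $\hat a$ itself. ∎

## B ANALYSIS OF THE ALGORITHM

Stream 1 determines all the $m_j$, and streams 1 and 2 together determine the $t_i$. We write $\mathbb E_2$ and $\mathbb E_3$ for expectation over streams 2 and 3, with the earlier streams held fixed.

### B.1 THE EXPLORATION PHASE

**Lemma 3.** There are $A,D\ge1$, determined by stream 1, with $\Pr(A>\tau)\le1/\tau$ and $\mathbb ED^2\lesssim1$, such that for $1\le j\le B-1$,
$$\min\Big\{\frac N{\max\{8,y_j\}},\ f_r(Aa)\Big\}\le m_j\le2Df_r(a).$$
Moreover, $m_1\ge N/\max\{8,y_1\}$.

*Proof.* Using stream 1, define
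$$A=\max\Big\{1,\ \sup_n\frac{\hat a(n)}a\Big\},\qquad D=\max\Big\{1,\ \sup_n\frac{\bar v}{\max\{\hat a(n),h^{-1}(Gn)\}}\Big\}.$$
Lemma 2(c) gives the tail of $A$. If $D>\tau\ge2$, then some $n$ has both $Gn>\tau h(\bar v)$ and $\hat a(n)<\bar v/2$. This has probability at most $e^{-c\tau}$.

If $a=\bar v$, then every $b_j$ is at least $a/D$, and Lemma 1(b) gives the upper bound on $m_j$. Otherwise $f_r(a)\ge N\ge m_j$.

The bound on $m_1$ is Lemma 1(b) with $h(1)=1$. We continue by induction on $j$. If $m_j\ge f_r(Aa)$ or $b_j\le Aa$, then $m_{j+1}\ge\min\{N/8,f_r(Aa)\}$. Otherwise $m_j\ge N/\max\{8,y_j\}$ and $h(b_j)=Gm_j$. In that case Lemma 1(b) gives $N/f_r(b_j)\le\max\{8,y_{j+1}\}$. ∎

Write $f=f_r(Aa)$ and $y=\max\{8,y_{B-1}\}$. Then
$$f=rL(f)h(ARf),\qquad \underline n\le Af.\tag{5}$$
For admissible $r$ we have $y\le8r$, and Lemma 3 gives two alternatives:
$$m'\ge N/y,\quad\text{or else}\quad B\ge3\text{ and }m'\ge f;\tag{6}$$
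$$\text{if }B\ge3,\text{ then}\quad m\ge f\quad\text{or}\quad m\ge N/(8r^{1+q}).\tag{7}$$

### B.2 THE COMMIT PHASE

The regret comes from estimation error, from excess pulls before the last round, and from the floor $\underline U$. These are measured by
$$I_1=\sum_is(v_i)\epsilon(t_i),\qquad I_2=\sum_i(2Rt_i-v_i)_+,\qquad I_3=\min\{\underline U,S\}\cdot\#\{i:v_i\le\underline U\}.$$

**Lemma 4.** $T\,\mathbb E_3[\mathrm{Reg}]\lesssim I_1+I_2+I_3+GR$.

*Proof.* Let $\Lambda=\max_iU_i/n_i$. Then $\Lambda\le\lambda$ whenever $\sum_i\max\{t_i,\lceil U_i/\lambda\rceil\}\le T$. In particular, $\Lambda\le4\sum_iU_i/T$. We also have $\mathbb E_3s(\tilde v_i)\le2s(v_i)$.

Suppose first that $S\le\underline U$. The cost is at most $\Lambda S/\underline U$, and $\mathbb E_3\sum_iU_i\le G\underline U+S+2KI_1$. Hence $T\mathbb E_3[\mathrm{Reg}]\lesssim GS+I_1=I_3+I_1$.

Now let $S>\underline U$, and put $\Xi=\sum_i(U_i-v_i)_++I_2+2GR$. Lemma 2(a) gives $\mathbb E_3\Xi\lesssim I_1+I_2+I_3+GR$. If $\Xi\le RT$, then $\lambda=(S+\Xi)/T$ is at most $2R$, and
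$$\lambda\sum_i\max\{t_i,\lceil U_i/\lambda\rceil\}\le\sum_i\big(\max\{2Rt_i,U_i\}+2R\big)\le S+\Xi .$$
So $\Lambda\le(S+\Xi)/T$. If instead $\Xi>RT\ge S$, then $\Lambda\le4(S+\Xi)/T\le8\Xi/T$. In both cases,
$$\mathrm{Reg}\le\frac{8\Xi}T+\sum_i\frac{(v_i-U_i)_+}{t_i}.\tag{8}$$

We claim that $v_i-\tilde v_i\le C_1s(v_i)\epsilon(t_i)$ implies $U_i\ge v_i$. If $\tilde v_i\ge v_i/2$, this follows from $s(\tilde v_i)\ge s(v_i)/2$ and $K\ge2C_1$. Otherwise $v_i<2C_1s(v_i)\epsilon(m')$, which says that $Kh(v_i)>h(d(m'))$. Then (1) gives $v_i\le\underline U$, and the claim holds.

Since $U_i\ge\tilde v_i$, the claim and Lemma 2(b) yield
$$\mathbb E_3(v_i-U_i)_+\le C_1s(v_i)t_i^{-p}\int_{L(t_i)}^\infty z^pe^{-z}\,dz\lesssim s(v_i)\epsilon(t_i)\frac{t_i}T .$$
The last sum in (8) therefore has expectation $\lesssim I_1/T$. ∎

### B.3 BOUNDING THE THREE TERMS

In Lemmas 5–7, $r$ is admissible. For $B\ge3$, put $\zeta=h^{-1}(m)$.

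**Lemma 5.** $\mathbb EI_1\lesssim\psi(r)W$.

*Proof.* Since $\mathbb E\psi(A)\lesssim1$, it suffices to show $\mathbb E_2I_1\lesssim\psi(rA)W$. From $t_i\ge m'$ and Lemma 1,
$$I_1\le2Gs(a)\epsilon(m')\lesssim\psi(N/m')W.\tag{9}$$
By (6), we may therefore assume that $B\ge3$ and $m'\ge f$.

We claim that $n=\min\{N,\zeta/R\}$ is at most $8rAf$. If $m\ge f$, then (5) gives $\zeta\le ARf$. Otherwise (7) gives $h(Rn)\ge m\ge n/(8r^{1+q})$. If also $n>Af$, then
$$Af\ge f\ge rh(ARf)\ge\Big(\frac n{Af}\Big)^\gamma\frac n{8r^q},$$
so $(n/(Af))^q\le8r^q$. This proves the claim.

If $\zeta\ge a$, then $n=N$, and (9) finishes the proof. Suppose $\zeta<a$, so that $\zeta\le8rARm'$. By Lemma 1(a) and (5),
$$s(v_i)\epsilon(t_i)\le w_i\,\psi\big(\max\{A,\ v_i/(Rt_i)\}\big).$$
There are two cases.

- If $\hat v_i\ge v_i/2$, then $t_i\ge Tv_i/(32r\hat S)$. Hence $v_i/(Rt_i)\le32r\hat S/(RT)$, where $\mathbb E_2\hat S=S+G\zeta\le2RT$.
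- The other case has probability at most $e^{-cx}$, with $x=m/h(v_i)$. There $v_i/(Rt_i)\le8rAv_i/\zeta\le8rA\max\{1,x\}$.

Since $\psi(rA\tau)\le\psi(rA)\max\{1,\tau\}$, each case contributes $\lesssim\psi(rA)w_i$. ∎

**Lemma 6.** $\mathbb EI_2\lesssim r^pW$.

*Proof.* If $a=d(N)$, then $I_2\le RT=Gw(N)\le4W$. So assume $S=RT$. We treat the two terms in the definition of $t_i$ separately.

*The term $m'$.* If $2Rm'>v_i$, then $u_i/R\le4Df_r(a)$. By Lemma 1(a) and (c),
$$2Rm'\le4DRf_r(a)=4Dr^pw(f_r(a))\le16D^2r^pw_i .$$
Thus $\mathbb E\sum_i(2Rm'-v_i)_+\lesssim r^pW$.

*The refinement term, for $B\ge3$.* We must bound $\sum_i(\theta\hat v_i-v_i)_+$, where $\theta=S/(4r\hat S)$. Put
$$z=\zeta/a,\qquad x=m/h(a),\qquad \bar\theta=\frac1{r\max\{1,z\}}.$$
We always have $\theta\le1/(4rz)$. If $z<1$, then $1/z\le x$, and by Lemma 2(c) the event $\theta>1/(2r)$ has probability at most $e^{-cx}$. Also, $\theta>1/2$ requires $z<1$ and $x>2r$. It follows that
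$$\mathbb E_2\theta^2\lesssim\bar\theta^2,\qquad \mathbb E_2(\theta-\tfrac12)_+\le xe^{-cx}\mathbf 1\{z<1,\ x>2r\}\lesssim\min\{1,\bar\theta^\alpha x^{1-\alpha}\}.$$

With $V_i=(\hat v_i-v_i)_+$, we have
$$(\theta\hat v_i-v_i)_+\le(\theta-\tfrac12)_+v_i+\min\{\theta V_i,\ (\theta V_i)^\alpha(v_i/2)^{1-\alpha}\}.$$
Given the other arms, $\theta$ decreases and $V_i$ increases in $\hat v_i$. Chebyshev's association inequality therefore gives $\mathbb E_2(\theta V_i)^\beta\le\mathbb E_2\theta^\beta\,\mathbb E_2V_i^\beta$ for $\beta\in\{1,\alpha\}$. Using $\mathbb E_2V_i\le v_i$ and Lemma 2(a), we obtain
$$\mathbb E_2\sum_i(\theta\hat v_i-v_i)_+\lesssim Gg(a)+\sum_ig(v_i),\qquad g(v)=v\min\Big\{1,\ \bar\theta^\alpha\Big(\frac{h(v)}m\Big)^{\alpha-1}\Big\}.\tag{10}$$

Since $\mathbb EA^{1/(1+p)}\lesssim1$ and $Gw(N)\le4W$, it remains to prove
$$g(Rn)\lesssim A^{1/(1+p)}r^pw(\max\{n,\underline n\})\qquad\text{for all }n>0.\tag{11}$$
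If $n\le f_r(a)$, this follows from $g(Rn)\le Rf_r(a)=r^pw(f_r(a))$.

Otherwise let $n^\circ\le f_r(a)$ solve $n^\circ=rh(Rn^\circ)$. The map $n\mapsto nh(Rn)^{\alpha-1}$ is nonincreasing and $L\ge1$, so
$$\frac{g(Rn)}{w(n)}\le\bar\theta^\alpha m^{-\alpha p}\big(nh(Rn)^{\alpha-1}\big)^p\le r^p\,\Gamma^{\alpha-1},\qquad\text{where }\Gamma=\frac{\bar\theta^{1/p}n^\circ}{rm}.$$
By (1), any $n',H$ with $H\ge rh(Rn')$ satisfy $n^\circ\le H\max\{1,(n'/n^\circ)^{1/p}\}$. Hence
$$n^\circ\le H\max\{1,(n'/H)^{1/(1+p)}\}.$$
We apply this in the two cases of (7).

- If $m\ge f$, take $n'=Af$ and $H=f$. Then $\Gamma\le A^{1/(1+p)}$.
- If $m\ge N/(8r^{1+q})$, take $n'=Nz$ and $H=rm$. Then $n^\circ/(rm)\le\max\{1,(8r^qz)^{1/(1+p)}\}$. Since $q\le(1+p)/p$, we get $\Gamma\le8$.

As $\alpha-1\le1$, inequality (11) follows. ∎

**Lemma 7.** $\mathbb EI_3\lesssim r^p\ell(r)W$.

*Proof.* Let $\nu=d(m')/R$, so that $\underline U=KR\nu$. If $\nu\le\underline n$, then each arm counted in $I_3$ has $u_i/R\le K\underline n$. Hence $\underline U\le Kw(\underline n)\lesssim w_i$ for these arms, and $I_3\lesssim W$.

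If $\nu>\underline n$, then each counted arm has $w(\nu)\lesssim w_i$. Also $R\nu=s(R\nu)\epsilon(m')\le\psi(\nu/m')w(\nu)$. Therefore
$$I_3\lesssim\psi(\nu/m')W .$$
If $m'\ge f$, then (5) gives $d(m')\le d(f)\le ARf$, so $\nu/m'\le A$. If $m'\ge N/y$ and $\nu\le N$, then $\nu/m'\le8r$. Both bounds suffice.

By (6), the remaining case is $m'\ge N/y$ with $z=\nu/N>1$. Put $\tilde y=y\ell(y)$ and $\kappa=N/(h(a)L(N))\ge1$, so that $w(N)=a\kappa^{-p}$. By (1), $h(a)\ge z^\gamma m'/L(m')$. This gives $1\le\kappa\le\tilde yz^{-\gamma}$. Since $I_3\le KGa\min\{z,G\}$,
$$\frac{I_3}W\lesssim\min\{z,G\}\kappa^p\le\min\{z,G\}^{1-p\gamma}\tilde y^p\le\min\{\tilde y^{1/\gamma},\ G^{1-p\gamma}\tilde y^p\}.$$
By the second condition in (4), the last expression is $\lesssim r^p\ell(r)$. ∎

*Proof of Theorem 2.* Combine Lemmas 4–7 with $GR\le4W$. ∎

*Proof of Proposition 1.* Fix the instance and let $T\to\infty$. Eventually $u_i=v_i$ and $S=RT$, and $W$ is a fixed multiple of $N^{-p}$. The count $m=m_1$ is deterministic and at least $N^{\gamma/q}/8$. For $k=\infty$, equation (2) also gives $m/\sqrt N\to\infty$. For $k<\infty$ we have $\alpha\gamma>q$. So $m^{1-\alpha}=o(N^{-p})$ in all cases.

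Since $\underline U\le Kd(m)\to0$, eventually $I_3=0$. In Lemma 6, neither the bound for the term $m'$ nor inequality (10) used admissibility. The right side of (10) is $o(W)$, so $\mathbb EI_2\lesssim W$ for large $T$.

Eventually $\zeta<a$. As in Lemma 5, the event $\hat v_i\ge v_i/2$ then contributes $\lesssim w_i$ to $\mathbb EI_1$. Its complement contributes at most $w_iTe^{-cm/h(v_i)}=o(w_i)$. Lemma 4 completes the proof. ∎

## C LOWER BOUNDS

We may assume that all $n_i>0$, since otherwise the regret is infinite. With $\lambda=\max_iv_i/n_i\ge S/T$,
$$T\,\mathrm{Reg}=\sum_i(\lambda n_i-v_i)\ge\sum_i(Sn_i/T-v_i)_+ .\tag{12}$$

### C.1 HARD DISTRIBUTIONS AND A BAYESIAN INEQUALITY

We use rare-spike laws, as do Pandey and Kumar [2026]. For $u\in(0,1]$, let $P_u$ put mass $1/(2h(u))$ on each of $\pm\sqrt{uh(u)}$ and the remaining mass on $0$. Its variance is $u$.

For $k<\infty$, its $k$th absolute moment is $1$. For $k=\infty$, its moment of order $2j$ is $u\log^{j-1}(e/u)\le(j-1)!$, which is at most the corresponding standard Gaussian moment. So $P_u\in\mathcal C_k$. Mixtures of these centered laws and the point mass $\delta_0$ also lie in $\mathcal C_k$.

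**Lemma 8.** Let $u\in(0,1]$, $t\ge h(u)$ and $\Delta=s(u)t^{-p}/4$, so that $\Delta\le u/4$. There are laws $P^-_{u,t},P^+_{u,t}\in\mathcal C_k$ with variances $u/4$ and $u/4+\Delta$, each nonzero with probability at most $1/h(u)$, that have the following property.

Let $M_n$ be the likelihood ratio of $P^+$ to $P^-$ on the first $n$ rewards. For any $n^*>0$ and $\eta\in(0,1)$, with probability at least $1-2\eta$ under $P^-$,
$$e^{-(1+n^*/t)/\eta}\le M_n\le1/\eta\qquad\text{for all }n\le n^*.\tag{13}$$

*Proof.* Let $P^-=\frac14P_u+\frac34\delta_0$.

For $k>4$, obtain $P^+$ by raising the weight of $P_u$ to $1/4+\Delta/u$. Bounding KL by the $\chi^2$ divergence between the two Bernoulli laws of "nonzero" gives
$$\mathrm{KL}(P^-\|P^+)\le8h(u)\Big(\frac\Delta{uh(u)}\Big)^2=\frac1{2t}.$$

For $k\le4$, let $P^+=\frac14P_u+\frac14P_{h^{-1}(t)}+\frac12\delta_0$. Then $P^+\ge P^-$ away from zero, $P^-(0)-P^+(0)=1/(4t)$, and $P^+(0)\ge1/2$. Again $\mathrm{KL}(P^-\|P^+)\le1/(2t)$.

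Under $P^-$, the process $M_n$ is a nonnegative supermartingale. The process $-\log M_n$ is a submartingale, with $\mathbb E(-\log M_n)_+\le n/t+\mathbb EM_n\le n/t+1$. Their maximal inequalities give (13). ∎

Suppose now that the arms' laws are drawn independently from finite priors. Let $\mathcal F$ be generated by the seed and the rewards observed up to a stage at which the final counts are determined. The likelihood factors over the arms. So the laws remain independent given $\mathcal F$, and each posterior depends only on that arm's observed rewards.

**Lemma 9.** Suppose that $v_i\le v_i^+$ always, $0<\Delta_i\le v_i^+$, and $0<\kappa\le1/2$. Call arm $i$ *unresolved* if
$$\Pr(v_i=v_i^+\mid\mathcal F)\ge\kappa n_i/T\qquad\text{and}\qquad\Pr(v_i\le v_i^+-\Delta_i\mid\mathcal F)\ge\kappa .$$
Then
$$\mathbb E[\mathrm{Reg}]\ge\frac{\kappa^2}{16T}\sum_i\Delta_i\Pr\big(i\text{ is unresolved and }S-v_i\ge v_i^+/2\big).$$

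*Proof.* Condition on $\mathcal F$. Put $\mu_i=n_i/T$, and let $J$ be the set of unresolved arms with $\mu_i\le5/6$. For $i\in J$, use an independent coin to select a subevent $E_i$ of $\{v_i=v_i^+\}$ with probability $\kappa\mu_i$. For $i\notin J$, let $E_i=\emptyset$.

Set $x_i=\mathbb E[v_i\mid E_i^c]/n_i$ and $g_i=\max_jx_j-x_i$. For $i\in J$ we have $v_i^+/n_i-x_i\ge\kappa\Delta_i/n_i$. The regret equals $\max_j(v_j/n_j)-\sum_j\mu_j(v_j/n_j)$, which is nonnegative and convex in $v$. We apply Jensen's inequality on disjoint events.

- No $E_j$ occurs with probability at least $1/2$. The conditional regret is then at least $\sum_j\mu_jg_j$.
- For $i\in J$, only $E_i$ occurs with probability at least $\kappa\mu_i/2$. The conditional regret is then at least $(1-\mu_i)(\kappa\Delta_i/n_i-g_i)_+$.

Adding these contributions gives $\mathbb E[\mathrm{Reg}\mid\mathcal F]\ge\frac{\kappa^2}{12T}\sum_{i\in J}\Delta_i$.

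If instead $\mu_i>5/6$ and $S-v_i\ge v_i^+/2$, then the $i$th term in (12) is at least $\frac56(S-v_i)-\frac16v_i\ge\Delta_i/4$. The two bounds together prove the lemma, since $12/\kappa^2+4\le16/\kappa^2$. ∎

### C.2 PROOF OF THEOREM 3

We have $u_i\le1$ and $RT\le\sum_iu_i\le2RT$. Use primes for the quantities of an instance in $\mathcal N$. Then $a'\in[a/4,2a]$, so $\underline n'\asymp\underline n$ by Lemma 1(b). It follows that $u_i'\asymp u_i$ and $\Phi'\asymp\Phi$.

For the lower bound, put $\bar n_i=u_i/R\in[\underline n,T]$ and $t_i=32\bar n_i/L(\bar n_i)\ge h(u_i)$. Independently for each arm $i$, choose $P^-_{u_i,t_i}$ or $P^+_{u_i,t_i}$ with equal probability. The variance gaps satisfy $\Delta_i\asymp w_i$. Every resulting instance lies in $\mathcal N$ and has $S'/T\ge R/4$.

Apply (13) with $\eta=1/8$ and $n^*=4\bar n_i$. With probability at least $3/8$, arm $i$ has law $P^-$ and
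$$e^{-9}\bar n_i/T\le M_n\le8\qquad\text{for all }n\le4\bar n_i .$$
Let $\mathcal F$ be the whole history. On this event there are two cases.

- If $n_i\le4\bar n_i$, then arm $i$ is unresolved with $\kappa=e^{-9}/36$.
- If $n_i>4\bar n_i$, then its term in (12) is at least $3u_i/4\ge\Delta_i$.

Label the arms so that $u_G$ is largest. Then $S'-v_i'\ge u_G/4\ge v_i^+/2$ for every $i<G$. Lemma 9 and (12) now give $T\mathbb E[\mathrm{Reg}]\gtrsim\sum_{i<G}w_i$. This sum is at least $W/2$, because $w$ is nonincreasing. ∎

### C.3 EXPLORATION CANNOT BE ACCELERATED

Fix a policy as in Theorem 4, and write $\mathcal L(Y)=\log(eG\rho Y)$. Let $T_j$ be the total number of pulls after round $j$, with $T_0=0$. In the *null run*, the policy receives only zero rewards. Let $\Pr_0$ denote probability over the seed in that run.

**Lemma 10.** For $0\le j<B$, $Y'\ge1$ and $1\le Y\le T$,
$${\Pr}_0\big(T_j\le T/Y,\ T_{j+1}>T/Y'\big)\lesssim\rho\,\big(GY'^q\mathcal L(Y')^2/Y\big)^p .$$

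*Proof.* We may assume $Y\ge2GL(N)$, since otherwise the right side is $\gtrsim1$. Then $b=h^{-1}(2T/Y)$ lies in $[d(N),1]$.

Give a uniformly random set $\mathcal S$ of $\lfloor G/2\rfloor$ arms the law $P_{b/(4Y')}$, and give the other arms the law $P_b$. Then $S/T\ge b/(2N)$ and $a\le b$. Lemma 1(d) and (1) give
$$\Phi\le\frac1N\,s\Big(\frac b{4Y'}\Big)\epsilon\Big(\frac N{4Y'}\Big)\lesssim\frac b{NY'}\big(GY'^q\mathcal L(Y')^2/Y\big)^p .$$

Fix a seed in the event of the lemma, and let $n_i^0$ be the counts after round $j+1$ of the null run. For every $\mathcal S$, the first $j$ rounds return only zeros with probability at least $1-T/(Yh(b))=1/2$. In that case $n_i\ge n_i^0$, and (12) gives
$$T\,\mathrm{Reg}\ge\frac b{2N}\sum_{i\in\mathcal S}\Big(n_i^0-\frac N{2Y'}\Big)_+ .$$
Each arm lies in $\mathcal S$ with probability at least $1/3$, and $\sum_in_i^0>T/Y'$. So the expected regret for this seed is at least $b/(24NY')$. Average over the seed and compare with $\rho\Phi$. ∎

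Call $Y\in[3,N]$ *$J$-slow* if $\Pr(T_J\le T/Y)\ge1/4$ on every instance in which each reward is nonzero with probability at most $Y/(2N)$.

**Lemma 11.** Let $\beta=2+1/p$ and $\Psi(Y)=Y\mathcal L(Y)^\beta$. There is a constant $C_2\ge1$ such that the following holds with $r_*=C_2\rho^{1/p}$. If $1\le J<B$, $Y\ge3$ and $\Psi(Y)\le y_J(r_*)$, then $Y$ is $J$-slow.

*Proof.* For a large constant $C_3$, define
$$Y_J=Y,\qquad Y_j=C_3G\rho^{1/p}Y_{j+1}^q\mathcal L(Y_{j+1})^\beta\quad(0\le j<J).$$
We have $\mathcal L(Y_j)\lesssim\mathcal L(Y_{j+1})$ and $q\ge2$. So $\Psi(Y_j)\le Gr_*\Psi(Y_{j+1})^q$ once $C_2$ is large in terms of $C_3$. Backward induction gives $\Psi(Y_j)\le y_j(r_*)$. In particular, every $Y_j$ is at most $Y_0\le T$. Since $Y_{J-1}\ge GY$, we also get $Y\le N$.

By Lemma 10,
$${\Pr}_0\big(T_j\le T/Y_j,\ T_{j+1}>T/Y_{j+1}\big)\le\frac{C\,C_3^{-p}}{\mathcal L(Y_{j+1})}\le C\,C_3^{-p}\,2^{-(J-j-1)},$$
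where $C$ does not depend on $C_3$. Choose $C_3$ so that these bounds sum to at most $1/2$. Then the null run has $T_{J-1}\le N/Y$ and $T_J\le T/Y$ with probability at least $1/2$.

Fix such a seed, and an instance as in the definition of $J$-slow. The first $J-1$ rounds return only zeros with probability at least $1/2$, and then $T_J$ takes its null value. ∎

### C.4 THE LAST TWO ROUNDS

**Lemma 12.** If $Y$ is $(B-1)$-slow, then $\min\{Y^{1/\gamma},\ G^{1-p\gamma}Y^p\}\lesssim\rho\,\mathcal L(Y)^2$.

*Proof.* Let $u=h^{-1}(300N/Y)\le1$ and $z=u/d(N)$. By (1), $Y\le300L(N)\max\{1,z\}^\gamma\ell(z)$. Considering $z\ge Y$ and $z<Y$ separately, we obtain
$$Y^{1/\gamma}\lesssim\max\{1,z\}\,\mathcal L(Y)^2.\tag{14}$$
We may therefore assume $z\ge12$. Put $b=u/\min\{z,12G\}$, so that $d(N)\le b\le u/12$.

First give all arms the law $P_b$. With probability at least $1/4$, we have $T_{B-1}\le T/Y$. On that event, at most $G/6$ arms have more than $6N/Y$ pulls before the last round. At most $2G/3$ arms have $n_i>3N/2$. Hence some fixed arm $i$ has neither property with probability at least $1/24$.

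Change the law of this arm to $P_u$. Its first $\lfloor6N/Y\rfloor$ rewards in the two instances can be coupled to agree except with probability $6N/(Yh(u))=1/50$. So in the new instance, $n_i\le3N/2$ with probability at least $1/50$. On that event,
$$\mathrm{Reg}\ge\frac{2u}{3N}-\frac u{2N}-\frac bN\ge\frac u{12N}.$$

The new instance has $a\le13b$, so Lemma 1(d) gives $\Phi\lesssim s(b)\epsilon(N)/N$. Thus $u\lesssim\rho\,s(b)\epsilon(N)$.

- If $z\le12G$, then $b=d(N)=s(b)\epsilon(N)$. Hence $z\lesssim\rho$, and (14) proves the lemma.
- Otherwise $b=u/(12G)$, and (1) gives $s(b)\epsilon(N)\lesssim(u/G)\big(G^\gamma\mathcal L(Y)^2/Y\big)^p$. Hence $G^{1-p\gamma}Y^p\lesssim\rho\,\mathcal L(Y)$. ∎

**Lemma 13.** If $B\ge3$ and $Y$ is $(B-2)$-slow, then $Y^{p/(1+q)}\lesssim\rho\,\mathcal L(Y)$.

*Proof.* Put $\eta=1/100$, $y=Y^{1/(1+q)}$ and $u=h^{-1}(2N/(\eta Y))\le1$. We may assume $y\ge2L(N)/\eta$, since otherwise the claim is immediate. Then $h(u)\le N/y$ and $u\ge d(N)$.

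Independently make each arm *small*, with law $P_{u/(24y)}$, with probability $\phi=\eta y^{1-pq}\le\eta$. Otherwise give it one of the laws $P^\pm_{u,N/y}$ with equal probability. The gap of this pair satisfies $\Delta\asymp uy^{-pq}\asymp\phi u/y$. Every resulting instance has $a\le u$. Lemma 1(d) and (1) therefore give
$$T\,\mathbb E\Phi\lesssim G\Big[u\Big(\frac{\mathcal L(Y)}Y\Big)^p+\frac{\phi u}y\Big(\frac{y^q\mathcal L(Y)^2}Y\Big)^p\Big]\lesssim G\Delta\,y^{-p}\mathcal L(Y).$$
It remains to show that $T\mathbb E[\mathrm{Reg}]\gtrsim G\Delta$.

Let $H_i$ be the event that both of the following hold:

- arm $i$ has at most $2N/Y$ pulls after round $B-2$;
- at least half of the other arms are not small.

When $T_{B-2}\le T/Y$, the first condition holds for at least $G/2$ arms. By Markov's inequality, the second fails with probability at most $2\eta$. Since $Y$ is $(B-2)$-slow,
$$\sum_i\Pr(H_i)\ge G(1/8-2\eta).$$
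On $H_i$ we have $S-v_i\ge\lfloor G/2\rfloor u/4\ge\max\{u/4,\ Gu/12\}$.

Split $H_i$ into $H_i^>$ and $H_i^\le$, according to whether arm $i$ has more than $N/y$ pulls after round $B-1$. These events depend on arm $i$ only through its first $\lfloor2N/Y\rfloor$ rewards. Under each of the three laws, those rewards are all zero with probability at least $1-\eta$. Conditioning on the law of arm $i$ therefore changes the probability of either event by at most $\eta$.

If arm $i$ is small and $H_i^>$ occurs, its term in (12) is at least $u/(24y)$. Hence
$$T\,\mathbb E[\mathrm{Reg}]\gtrsim\Delta\sum_i\big(\Pr(H_i^>)-\eta\big)_+ .\tag{15}$$

Now condition on arm $i$ having law $P^-$. With probability at least $\Pr(H_i^\le)-4\eta$, all of the following hold:

- $H_i^\le$ occurs;
- (13) holds with $n^*=t=N/y$;
- the likelihood ratio of the small law to $P^-$, which is a nonnegative supermartingale, never exceeds $1/\eta$.

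In that case, after round $B-1$, the posterior probabilities of $P^-$ and $P^+$ are both at least an absolute constant. The final counts are determined at that time, so Lemma 9 gives
$$T\,\mathbb E[\mathrm{Reg}]\gtrsim\Delta\sum_i\big(\Pr(H_i^\le)-4\eta\big)_+ .\tag{16}$$
Adding (15) and (16) yields $T\mathbb E[\mathrm{Reg}]\gtrsim G\Delta(1/8-7\eta)\gtrsim G\Delta$. ∎

*Proof of Theorem 4.* Let $Z_{B-2}$ and $Z_{B-1}$ be the right sides of the two conditions in (4), evaluated at $r=r_*$. Take $J=B-1$, or $J=B-2$ if $B\ge3$.

Lemmas 12 and 13 show that every $J$-slow $Y$ satisfies $Y\lesssim Z_J\mathcal L(Y)^C$. Since $0\le\log Z_J\lesssim\log(eG\rho)$, the value $Y=C'Z_J\log^{C'}(eG\rho)$ is not $J$-slow when $C'$ is a large enough constant. Lemma 11 then forces
$$y_J(r_*)<\Psi(Y)\le\Lambda Z_J,\qquad\text{where }\Lambda=C''\log^{C''}(eG\rho)\ge1 .$$
Each $y_J(r)$ is nonincreasing in $r$, and $p\gamma\ge1/2$. Hence $r=\Lambda^2r_*$ is admissible, which proves $r_B^p\lesssim\rho\log^C(eG\rho)$.

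Finally, Theorem 3 gives $\rho_B\gtrsim1$, so the restriction $\rho\ge1$ costs only a constant factor. The lower bound on $\rho_B$ follows by considering $\rho\le r_B$ and $\rho>r_B$ separately. The upper bound is Theorem 2. ∎
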